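# Exact Affine EKF on Bounded-Width Schedules: Polylogarithmic Updates for Points, Quadratic Memory for Planes and Lines in Minimal Feature-Wise Charts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine extended Kalman filter (Aff-EKF) of Song, Zhao and Huang maintains correct observability by transforming the covariance after every update. Its reported costs in SLAM are at least quadratic in the number $K$ of features. We ask how far these costs can be lowered without changing the output. We assume independent priors and observation schedules of bounded width, such as a bounded number of laps of a route with boundedly many features in view.

For point features, free or on a horizontal plane, their Aff-EKFs can be run exactly with $O(\log^2K)$ real operations per step and $O(K)$ memory. The same holds for the right invariant EKF. The constants are exponential in the width.

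For planes and lines we prove a lower bound. It covers every observability-maintaining EKF with minimal coordinates and an analytic atlas in which the error of a feature involves only that feature and the robot pose. When measurements and noise covariances are online inputs, every exact implementation stores $K^2/2-O(K)$ real numbers, already at width five. The standard EKF needs only $O(K)$ on the same inputs. One redundant coordinate per plane, with a pseudo-measurement, gives a different observability-maintaining filter that attains the bounds for points.

## I. Introduction

EKF based simultaneous localization and mapping (SLAM) has two classical difficulties. The standard EKF (Std-EKF) gains spurious information along unobservable directions [2], and its covariance matrix grows quadratically with the map. Each has known remedies. Invariant and affine EKFs keep the unobservable subspace intact [1], [3]–[5]. Compression and tree methods exploit the fact that the robot sees few features at a time [9]–[13].

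It is not clear that the remedies can be combined. The Aff-EKF [1] follows each standard update with a covariance transformation that involves the newest estimate of every feature, including those long out of view. For the three applications in [1], namely points, points on a horizontal plane, and planes, the reported cost per step is $O(K^2)$, or $O(K^3)$ for one variant. The choice of the most efficient atlas is left there as future work.

We show that the three applications do not have the same complexity. For points, the transformation acts on weighted sums of features just as it acts on single features, so distant parts of the map can be summarized exactly. A plane or a line can slide along itself, and this property rules out small summaries for a whole class of atlases.

The contributions, all for independent priors, are as follows.

- On schedules of width $w$, all point-feature Aff-EKFs of [1] and the right invariant EKF (RI-EKF) have exact implementations with $2^{O(w)}\log^2K$ real operations per step and $2^{O(w)}K$ memory (Theorem 1).
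- For planes and lines in minimal coordinates, every analytic feature-wise atlas that maintains observability forces memory $K^2/2-O(K)$ at width five (Theorem 2). The bound concerns exact implementations that accept time-varying noise covariances, and it holds even if only state estimates are requested. Within this class, the dense plane filter of [1] has the optimal order of memory.
- With four coordinates per plane and a unit-norm pseudo-measurement, there is an observability-maintaining Aff-EKF to which Theorem 1 applies (Corollary 1).

## II. Related Works

### A. Observability Maintenance and Its Cost

Huang, Mourikis and Roumeliotis [2] traced the inconsistency of Std-EKF to a loss of unobservable directions. RI-EKF avoids this loss for point features [3], [4]. Song, Zhao and Huang [1] showed that, under certain conditions, an atlas avoids it exactly when the unobservable subspace is constant in that atlas. Hao, Tian and He [5] obtained a related characterization.

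The cost of these filters is a recognized problem. Yang et al. [6] decouple the features from the invariant error, at the price of first-estimate Jacobians. Tian, He and Hao [7] use transformations to bring the running time close to that of an ordinary error-state filter, while still updating a dense covariance. Cohen, Korotkine and Forbes [8] show that anchoring features to stored poses removes the feature estimates from the unobservable subspace.

### B. Fast Filters and Lower Bounds

The compressed EKF [9] and postponement [10] defer the updates of unobserved features of Std-EKF without approximation. A visual-inertial version appears in [11]. Treemap [12] reaches logarithmic update time in suitable buildings using a tree and an approximation. Divide and conquer SLAM [13] joins submaps in linear amortized time.

Our data structure follows these ideas and the nested bases of hierarchically semiseparable matrices [14], and we claim no novelty for the Std-EKF case. The new ingredient is a compression that commutes with the observability correction, together with a bound on its size.

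We know of no earlier superlinear memory bound for observability-maintaining EKFs. Our proof uses the rank argument of accessibility theory [15], [16] and the symplectic form of the Riccati recursion [17]. Lie algebras have been used before to exclude finite-dimensional optimal filters [18].

## III. Preliminary Knowledge

### A. SLAM Model

The state is $X=(T,f_1,\dots,f_K)$. Here $T=(R,p)\in\mathbb{SE}(3)$ is the robot pose, and the static features $f_j$ lie in an open set $\mathcal F\subset\mathbb R^q$ with $q$ constant. The standard error is $(\delta\theta,\delta p,\delta f_1,\dots,\delta f_K)$. We also write the pose error as the twist
$$\tau=(\delta\theta,\ \delta p+p^\wedge\delta\theta)\in\mathbb R^6\cong\mathfrak{se}(3).$$

The process model is $T_n=T_{n-1}U_{n-1}$. In the coordinates $(\tau,\delta f)$ its Jacobian is the identity. The odometry noise has covariance $\Sigma_n\succ0$ and enters only $\tau$, through an invertible matrix that is analytic in the pose and the odometry.

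At step $n$ the robot observes a set $O_n$ of features. For $j\in O_n$ it measures $h(T,f_j)$ with independent noise of covariance $\Omega_n^j\succ0$. Throughout, the prior covariance is positive definite and block diagonal in the standard error, with one block for the robot and one for each feature.

A twist $x=(\omega,v)$ moves a feature with velocity $V(f)x$, where $V(f)\in\mathbb R^{q\times6}$. We write $V_x$ for this vector field and for the derivative along it.

**Assumption 1.** The function $h$ is $\mathbb R^q$-valued and is unchanged when one rigid motion is applied to both arguments. The matrix $\partial h/\partial f$ is invertible.

Under this assumption the linearized measurement is $(\partial h/\partial f)(\delta f_j-V(f_j)\tau)$. With all features observed, the unobservable subspace is
$$\{(\tau,V(f_1)\tau,\dots,V(f_K)\tau):\tau\in\mathbb R^6\}.\tag{1}$$
The upper bound will not need Assumption 1.

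### B. Atlases and Observability

An atlas assigns to each estimate $\hat X$ a chart $\xi=\psi_{\hat X}(X)$ that vanishes at $\hat X$. Its EKF [1, Alg. 1] keeps the covariance in the coordinates $\xi$ and applies the Kalman increment through $\psi_{\hat X}^{-1}$.

Let $A_{\hat X}$ be the derivative of the chart with respect to the standard error. In standard coordinates, the filter performs an ordinary Kalman step, moves the estimate from $X^-$ to $X^+$, and then applies
$$P\mapsto LPL^\top,\qquad L=A_{X^+}^{-1}A_{X^-}.\tag{2}$$
For an Aff-EKF, the estimate moves as in Std-EKF.

We say that an atlas *maintains observability* if (1) is a constant subspace in the coordinates $\xi$. This is equivalent to the observability constraint by [1, Theorem 3], whose hypothesis (ii) holds here.

**Definition 1.** An atlas is *feature-wise* if its charts have the form
$$\xi_0=\psi^0(\hat T;T),\qquad \xi_j=\psi^j(\hat T,\hat f_j;T,f_j),$$
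where each $\psi^j$ is real analytic in all its arguments near $X=\hat X$.

The atlases for free points and planes in [1] are feature-wise, as is that of RI-EKF. The charts may be nonlinear and may differ between features.

### C. Schedules and Implementations

**Definition 2.** A schedule $(O_n)$ has *width* at most $w$ if $|O_n|\le w$ for all $n$ and the following holds for every set $S$ of consecutively numbered features. There are a set $Z$ of at most $w$ features and a partition of time into at most $w$ intervals such that, during each interval, either no feature of $S\setminus Z$ is observed or no feature outside $S\cup Z$ is observed.

For example, number the features along a closed route. Suppose the observations lie in a window of $\ell$ consecutive features that moves forward for $k$ laps, with arbitrary pauses. Taking for $Z$ the features within distance $\ell$ of the ends of $S$ shows that the width is $O(k+\ell)$.

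An *implementation* knows the prior. At each step it receives $O_n$, the odometry, the measurements and the noise covariances, and it cannot reread past inputs. After any step it must return any requested coordinate of the filter's estimate.

An *exact* implementation is a deterministic program that uses finitely many arithmetic operations, elementary functions and sign tests on real numbers per step. Its *memory* is the number of reals kept between steps.

## IV. Upper and Lower Bounds for Observability Maintenance

### A. Motivating Example

Let $\Delta_j$ be the Kalman increment of feature $j$. For the first point-feature Aff-EKF of [1], transformation (2) is
$$\delta f_j\mapsto\delta f_j-\Delta_j^\wedge\,\delta\theta.\tag{3}$$
Any weighted sum $\sum_j\alpha_jf_j$ with scalar weights obeys the same rule. It can therefore stand in for real features.

For planes in closest-point coordinates, $V(f)(\omega,v)=\omega\times f+ff^\top v/|f|^2$, and the Aff-EKF of [1] applies
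$$\delta f_j\mapsto\delta f_j+\big(V(f_j+\Delta_j)-V(f_j)\big)\tau.\tag{4}$$
Weighted sums do not obey (4). The question is whether other coordinates or another atlas can repair this.

### B. Filters with Linear Corrections

**Definition 3.** An EKF has *linear corrections* if it can be written in error coordinates $(\eta_0,\eta_1,\dots,\eta_K)$, with $\eta_0$ of constant dimension $m_0$ and $\eta_j\in\mathbb R^q$, so that the prior is block diagonal and each step consists of:

(a) a propagation that affects only the robot block $\eta_0$;

(b) a Kalman update whose Jacobian involves only $\eta_0$ and the observed $\eta_j$, producing increments $\Delta_0,\dots,\Delta_K$;

(c) the replacement $f_j\mapsto f_j+M\Delta_j$, and the covariance transformation induced by
$$\eta_0\mapsto L_0\eta_0,\qquad \eta_j\mapsto\eta_j+N(f_j,\Delta_j)\,\eta_0.$$

The matrix $M$ and the linear map $N:\mathbb R^{2q}\to\mathbb R^{q\times m_0}$ may vary with the step, but are the same for all $j$. All coefficients, the innovations and the new robot estimate are computed in $O(1+|O_n|)$ operations from the input, $\Delta_0$, the observed features' estimates and $O(1)$ stored numbers.

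A vector with blocks $y_j\in\mathbb R^q$, $j\in S$, can be arranged as an $|S|\times q$ array. We call the $q$ columns of this array its *slices*. Let $\bar S$ denote all state coordinates outside $S$, including the robot. Define $U(S)\subset\mathbb R^S$ as the span of the slices of the estimate $(f_j)_{j\in S}$ and of all columns of $P_{S\bar S}$.

**Lemma 1.** For an EKF with linear corrections:

(i) a step that observes no feature of $S$ does not enlarge $U(S)$;

(ii) on a schedule of width $w$, $\dim U(S)\le2^{O(w)}$ after every step, for every set $S$ of consecutive features.

*Proof.* See Appendix A.

**Theorem 1.** On schedules of width $w$, every EKF with linear corrections has an exact implementation with $O(K)$ initialization time, $2^{O(w)}\log^2K$ operations per step and $2^{O(w)}K$ memory. The estimates and joint covariance of the robot and any two features are available at the cost of one step. The schedule need not be known in advance.

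*Proof.* See Appendix B.

### C. Planes and Lines

Now let $\mathcal F\subset\mathbb R^q$ be a connected open domain of real analytic coordinates on the manifold of planes ($q=3$) or lines ($q=4$). Apart from the value of $q$, we use two geometric facts, valid at every $f$.

- **(G1)** $V(f)$ has rank $q$.
- **(G2)** $\ker V(f)$ contains a nonzero translation, but not all translations.

For points, $V$ is affine, so its second derivatives vanish. The next lemma shows that nothing similar happens for planes or lines, in any frame and at any order.

**Lemma 2.** Let $D(f)$ be any smooth invertible $q\times q$ matrix on $\mathcal F$. Let $E_1,\dots,E_q$ be the vector fields given by the columns of $D^{-1}$, and put $W=DV$. For every $k\ge0$, some word in the operators $V_x$ and $E_i$ with exactly $k$ letters $E$ does not annihilate some entry of $W$.

*Proof.* See Appendix C.

**Theorem 2.** Let $\mathcal F$ be as above and let the pose range over a connected open set $\mathcal T\subset\mathbb{SE}(3)$. Suppose $h$ is analytic and satisfies Assumption 1 on $\mathcal T\times\mathcal F$. For $K\ge4q+11$ put
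$$d_K=\tfrac12(K-4q-4)(K-4q-3)-21.$$
Consider the EKF of any feature-wise atlas that maintains observability. For almost every prior mean and every block diagonal prior covariance, the following hold on schedules of width five and length $O(K^2)$.

(i) Every exact implementation stores at least $d_K$ real numbers on some input.

(ii) Every deterministic implementation that returns the estimates within $\varepsilon$ stores at least $d_K\log_2(1/\varepsilon)-C$ bits on some input. Here $C$ may depend on $K$ and the other data, but not on $\varepsilon$.

Both statements remain true if all odometry readings are the identity, the measurements are arbitrarily close to those predicted by the prior mean, and the noise covariances vary in arbitrarily small neighborhoods of any fixed positive definite matrices.

*Proof.* See Appendix D.

In the schedule used for the proof, four features stay in view while every other feature is seen during one short period. Later updates keep moving the estimates of the unseen features. By Lemma 2, odometry noise then acts on them along at least $K-O(1)$ independent directions. The covariance accumulates products of these directions, and one final observation can query any of its feature columns.

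## V. Applications

### A. Point Feature based SLAM

Std-EKF has linear corrections for every feature type, with $M=I$ and $N=0$. Aff-EKF v1 of [1] has them by (3).

RI-EKF has the same chart derivative as v1. Let $\vartheta$ be the rotation increment and $J_l$ the left Jacobian of $\mathbb{SO}(3)$. Since $J_l(\vartheta)\vartheta^\wedge=e^{\vartheta^\wedge}-I$, its feature update is
$$f_j^+=e^{\vartheta^\wedge}f_j+J_l(\vartheta)(\Delta_j+f_j^\wedge\vartheta)=f_j+J_l(\vartheta)\Delta_j.$$
Thus $M=J_l(\vartheta)$ and $N(f,\Delta)\eta_0=-(M\Delta)^\wedge\delta\theta$.

Aff-EKF v2 uses $\xi_j=R^\top(\delta f_j+f_j^\wedge\delta\theta)$. With $\Theta=R^+(R^-)^\top$, transformation (2) is
$$\delta f_j\mapsto\Theta\,\delta f_j+\big(\Theta f_j^\wedge-(f_j^+)^\wedge\big)\delta\theta.$$
Store the product $\bar\Theta$ of all previous matrices $\Theta$, and set $\eta_j=\bar\Theta^\top\delta f_j$. Then Definition 3 holds with $M=\bar\Theta$ and
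$$N(f,\Delta)\eta_0=(\Theta\bar\Theta)^\top\big(\Theta f^\wedge-(f+\bar\Theta\Delta)^\wedge\big)\delta\theta.$$

### B. Point Features on a Horizontal Plane

Here $q=2$, and the common height, if unknown, is placed in the robot block. Both Aff-EKFs of [1] have $M=I$ and $N(f,\Delta)\eta_0=(-\Delta_y,\Delta_x)^\top\delta\theta_z$. Theorem 1 applies to both.

### C. Plane Feature based SLAM

The closest-point model of [1] satisfies the hypotheses of Theorem 2 on domains where the planes avoid the origin and the robot. Its Aff-EKF therefore needs $\frac12(K-16)(K-15)-21$ reals. So does every feature-wise alternative that maintains observability.

The obstruction disappears with one more coordinate. Represent a plane by $f=(n,d)\in\mathbb R^4$ without constraining $n$, and use
$$h(T,f)=\big((d-p^\top n)R^\top n,\ |n|^2\big).$$
The first component is the measurement of [1]. The second is a pseudo-measurement with value $1$ and any positive variance.

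**Corollary 1.** For this enlarged model, on the set where $n\ne0$ and $d\ne p^\top n$, the Aff-EKF with $\xi_0=\tau$ and $\xi_j=\delta f_j-V(f_j)\tau$ maintains observability and satisfies the bounds of Theorem 1.

*Proof.* A rigid motion $(R',t)$ acts by $(n,d)\mapsto(R'n,\ d+t^\top R'n)$ and preserves $h$. Put $e=d-p^\top n$. A kernel vector of $\partial h/\partial f$ satisfies $n\,\delta e+e\,\delta n=0$ and $n^\top\delta n=0$. These give $\delta e=0$ and then $\delta n=0$, so Assumption 1 holds.

The subspace (1) is $\{\xi_1=\dots=\xi_K=0\}$, which is constant. Finally, $V(f)(\omega,v)=(\omega\times n,\ v^\top n)$ is linear in $f$. Hence (4) is a linear correction with $N(f,\Delta)=V(\Delta)$. ∎

The table summarizes the results for bounded width.

| Filter | Time per step in [1] | Time per step here | Memory here |
|---|---|---|---|
| Std-EKF, any feature type | $O(K^2)$ | $O(\log^2K)$ | $O(K)$ |
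| Points: Aff-EKF v1, RI-EKF | $O(K^2)$ | $O(\log^2K)$ | $O(K)$ |
| Points: Aff-EKF v2 | $O(K^3)$ | $O(\log^2K)$ | $O(K)$ |
| Points on a horizontal plane: Aff-EKF | $O(K^2)$ | $O(\log^2K)$ | $O(K)$ |
| Planes, three coordinates: Aff-EKF | $O(K^2)$ | not improved | $\Theta(K^2)$ for $w\ge5$ |
| Planes, four coordinates: Corollary 1 | not considered | $O(\log^2K)$ | $O(K)$ |

## VI. Discussion

### A. Scope of the Upper Bound

Theorem 1 uses exact arithmetic and has large constants. We have not studied its numerical stability, and we do not know whether the exponential dependence on $w$ is necessary.

A one-level version needs no width assumption. While the robot observes only a fixed set of $\ell$ free points, a single Close operation (Appendix B) replaces all other points by at most $3(6+3\ell+1)=9\ell+21$ virtual points. This extends the compressed EKF [9] exactly to Aff-EKF and RI-EKF.

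### B. Scope of the Lower Bound

Theorem 2 bounds memory, not time per step. It treats the noise covariances as inputs, as the model of [1] allows, and the case of constant covariances remains open. Part (ii) concerns $\varepsilon\to0$ for fixed $K$, so it does not exclude useful approximations at fixed accuracy.

The theorem does not cover redundant coordinates or features anchored to stored poses [8]. Corollary 1 shows that minimality cannot be dropped. Its filter differs from the plane filter of [1], and we make no claim about their relative accuracy.

## VII. Conclusion

On schedules of bounded width with independent priors, the point-feature Aff-EKFs of [1] can be run exactly in polylogarithmic time per step and linear memory. For planes and lines in minimal coordinates, with time-varying noise covariances, no analytic feature-wise atlas combines observability maintenance with subquadratic memory in an exact implementation. Lower bounds on update time, and on memory at fixed accuracy, are natural next questions.

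## Appendix A: Proof of Lemma 1

(i) Let $\mathbf U$ be the space of vectors whose slices all lie in $U(S)$, taken at the start of the step. Applying one $q\times q$ matrix to every block preserves $\mathbf U$.

The Jacobians in (a) and (b) involve only $\bar S$. These two stages therefore multiply $P_{S\bar S}$ on the right by some matrices, and $\Delta_S$ is a linear combination of its columns. So $\Delta_S$ and the new columns lie in $\mathbf U$.

Stage (c) replaces $P_{S\bar S}$ by $(P_{S\bar S}+N_SP_{0\bar S})L_{\bar S}^\top$. Here $N_S$ stacks the blocks $N(f_j,\Delta_j)$, and $L_{\bar S}$ is the transformation on $\bar S$. Each column of $N_S$ is obtained from $f_S$ and $\Delta_S$ by the same linear map in every block, so it lies in $\mathbf U$. The same is true of the new estimate.

(ii) Take $Z$ from Definition 2. Let $S'=S\setminus Z$, and let $S''$ consist of the features outside $S\cup Z$. Put $\rho=\operatorname{rank}P_{S'S''}$ and $\beta=m_0+qw+1$. Counting rows and columns gives, after every step,
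$$\dim U(S),\ \dim U(S'),\ \dim U(S'')\le q(\rho+\beta),$$
$$\rho\le q\min\{\dim U(S'),\dim U(S'')\}.$$

By (i), one of $U(S')$ and $U(S'')$ does not grow during each interval of the partition. Throughout an interval that starts with $\rho=\rho_0$, we therefore have $\rho\le q^2(\rho_0+\beta)$. Initially $\rho=0$, so always $\rho\le w\beta q^{2w}$. The bound on $\dim U(S)$ follows. ∎

## Appendix B: Proof of Theorem 1

Let $\mu=2^{O(w)}$ be the bound of Lemma 1(ii). A *virtual feature* has estimate $\sum_j\alpha_jf_j$ and error $\sum_j\alpha_j\eta_j$, with scalar weights $\alpha_j$. By linearity, it follows (a)–(c) exactly as an unobserved real feature does.

Consequently, a collection consisting of the robot, the observed features and any other real or virtual features can be advanced by one step using only its own estimates and joint covariance. We maintain one such collection, called the *working filter*.

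**Structure.** Take a balanced binary tree with leaves $1,\dots,K$, and let $S_v$ be the set of leaves below node $v$. Each internal node is open or closed, and all ancestors of an open node are open. The *frontier* consists of the leaves and closed nodes all of whose proper ancestors are open.

The working filter holds the robot, the real feature of each frontier leaf, and at most $\mu$ virtual features formed from $S_v$ for each closed frontier node $v$.

**Close$(v)$.** Suppose both children of $v$ are on the frontier, and consider their at most $2\mu$ working features. Take the slices of their estimate and of their cross-covariance with the rest of the working filter. These slices lie in a linear image of $U(S_v)$, so they span a space of dimension $\mu'\le\mu$.

Gaussian elimination gives an invertible scalar matrix $C_v$ that maps this space into the first $\mu'$ coordinates. Recombine the features by $C_v$, retain the first $\mu'$, and *freeze* the others. At $v$, store $C_v$ and the covariances of the frozen features with themselves and with the retained ones. Remove the frozen features from the working filter.

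**Open$(v)$.** For a closed frontier node, reinsert its frozen features with zero estimates, the stored covariances, and zero covariance with the rest of the working filter. Then apply $C_v^{-1}$.

**Correctness.** We claim the following invariant. While $v$ is closed, each feature frozen at $v$ has estimate zero, is uncorrelated with the robot and with all features outside $S_v$, and has constant covariance with every feature in $S_v$.

At the moment of freezing, the estimate and the covariances with the rest of the working filter vanish by construction. Every feature outside $S_v$ is a combination of other working features and of features frozen at nodes $v'$ with $S_{v'}\cap S_v=\emptyset$. The latter are uncorrelated with $S_v$, by the invariant for $v'$. So the invariant holds initially.

Now consider a step that observes no feature of $S_v$. A frozen feature is uncorrelated with every variable in the Jacobians. Its increment is therefore zero, and (a) and (b) leave its covariance row unchanged. In (c) it is unchanged because $N(0,0)=0$. All other variables change by multiples of $\eta_0$, with which it is uncorrelated. This proves the invariant, and hence Open restores the exact current values.

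**Cost.** Initially, close all nodes from the bottom up. The prior is block diagonal, so this takes $O(1)$ operations per node.

At step $n$, open the $O(w\log K)$ ancestors of the features in $O_n$, advance the working filter, and close the nodes again. The working filter has dimension $\nu=O(\mu w\log K)$. Each Open or Close costs $O(\mu^2\nu)$, and the filter step costs $O(w\nu^2)$. The total is $2^{O(w)}\log^2K$, and the memory is $O(\mu^2K+\nu^2)$. A query is answered by opening at most two paths. ∎

## Appendix C: Proof of Lemma 2

The map $x\mapsto-V_x$ is a representation of $\mathfrak{se}(3)$ on functions. The only ideals of $\mathfrak{se}(3)$ are $0$, the translations $\mathfrak t$, and the whole algebra. The twists with $V_x\equiv0$ form an ideal, so (G2) gives
$$\bigcap_{f\in\mathcal F}\ker V(f)=0.\tag{5}$$
Each single kernel is nonzero. Hence $\ker W=\ker V$ varies with $f$, and $W$ is not constant.

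Suppose all words with $k$ letters $E$ annihilate all entries of $W$. Then so do all words with more letters $E$. There is therefore a largest $\ell$ such that some word with $\ell$ letters $E$ turns an entry of $W$ into a nonconstant function.

Let $\mathcal A$ be the span of the constants and of all functions obtained from entries of $W$ by words with exactly $\ell$ letters $E$. This space is invariant under every $V_x$. By maximality of $\ell$, each $E_i\phi$ is constant for $\phi\in\mathcal A$. Since $\mathcal F$ is connected,
$$\text{a function in }\mathcal A\text{ whose differential vanishes at one point is constant.}\tag{6}$$
In particular, $1\le\dim(\mathcal A/\mathbb R)\le q$. Choose an invariant subspace $\mathcal A'\supset\mathbb R$ such that $\mathcal A'/\mathbb R$ is nonzero and irreducible.

In a finite-dimensional irreducible representation of a real Lie algebra $\mathfrak g$, the intersection of $[\mathfrak g,\mathfrak g]$ with the radical acts as zero [19, Ch. I, §5, no. 3]. For $\mathfrak{se}(3)$ this intersection is $\mathfrak t$. Thus $V_t\phi$ is constant for all $t\in\mathfrak t$ and $\phi\in\mathcal A'$.

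By (G2), some $t\ne0$ has $V_t$ vanishing at a point, and this $t$ then annihilates $\mathcal A'$. The annihilator of $\mathcal A'$ is a nonzero ideal, so it contains $\mathfrak t$.

The action on $\mathcal A'$ therefore factors through $\mathfrak{so}(3)$ and preserves an inner product. Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of the orthogonal complement of the constants. Every $V_x$ acts on this basis by a skew matrix, so $V_x\sum_i\phi_i^2=0$. By (G1), $\sum_i\phi_i\,d\phi_i=0$. By (6), the $d\phi_i$ are linearly independent at every point. Hence all $\phi_i$ vanish identically, a contradiction. ∎

## Appendix D: Proof of Theorem 2

### 1) Normal form

At its center, a feature-wise chart has derivative $\xi_0=A(T)\tau$ and $\xi_j=D_j\delta f_j+C_j\tau$. Here $D_j$ and $C_j$ depend on $(T,f_j)$, and $A$ and $D_j$ are invertible.

The constant subspace (1) is a graph $\xi_j=Z_j\xi_0$ with constant matrices $Z_j$. Replacing $\psi^j$ by $\psi^j-Z_j\psi^0$ is a constant linear change of coordinates, which does not affect the estimates. We may therefore assume
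$$\xi_0=A(T)\tau,\qquad \xi_j=D_j(T,f_j)\big(\delta f_j-V(f_j)\tau\big).\tag{7}$$

Put $m=6+qK$ and $W_j=D_jV(f_j)$. Let $G(X)\in\mathbb R^{m\times6}$ have blocks $A,-W_1,\dots,-W_K$. The linearized measurement of feature $j$ is $H_j\xi_j$, where $H_j=(\partial h/\partial f)D_j^{-1}$ is invertible.

From now on, $(X,P)$ denotes the estimate and its covariance in the coordinates $\xi$. It ranges over the manifold $\mathcal Z=\mathcal T\times\mathcal F^K\times\{P\succ0\}$. With identity odometry, one filter step is the map $\Phi_c$ given by
$$P^+=\big((P+GQG^\top)^{-1}+J\big)^{-1},\qquad X^+=\psi_X^{-1}(P^+s).\tag{8}$$
We call $c=(Q,J,s)$ the *control*. The matrix $Q$ is the odometry noise covariance in $\tau$. The matrix $J$ is block diagonal, and for observed features
$$J_j=H_j^\top(\Omega^j)^{-1}H_j,\qquad s_j=H_j^\top(\Omega^j)^{-1}\big(z_j-h(T,f_j)\big).$$
All other blocks of $J$ and $s$ vanish.

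Given the state, actual inputs correspond by an analytic diffeomorphism to controls with $Q\succ0$ and $J_j\succ0$. The map (8) is analytic on a larger open set, which contains $\mathcal Z\times\{Q\succeq0,\ J\succeq0,\ s=0\}$, and $\Phi_0$ is the identity. We first work with small controls of either sign. In part 5 we return to actual inputs by analyticity.

### 2) Coupling two observed features

**Lemma 3.** There is an absolute constant $n_0$ with the following property. Fix $(X,P)$, a set $O$ of at most five features, and $\epsilon>0$. For every sufficiently small symmetric $J'$ supported on the coordinates of $O$, and every $P'$ near $P$, the change $P'\mapsto(P'^{-1}+J')^{-1}$ is realized by $n_0$ steps observing $O$. Their controls have norm below $\epsilon$ and are of the form $(Q,0,0)$ or $(0,J,0)$.

*Proof.* Represent a covariance $P'$ by the subspace $\{(P'\zeta,\zeta)\}\subset\mathbb R^m\times\mathbb R^m$. Put $g=Gx$. The steps with $Q=txx^\top$ and with $J=tee^\top$ act by
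$$(\xi,\zeta)\mapsto\big(\xi+t(g^\top\zeta)g,\ \zeta\big),\qquad(\xi,\zeta)\mapsto\big(\xi,\ \zeta+t(e^\top\xi)e\big).$$
These are symplectic transvections in the directions $(g,0)$ and $(0,e)$. Conjugating a transvection by a symplectic map applies that map to its direction.

Let $e,e'$ be coordinate vectors of different features in $O$. By (G1), we can choose $x$ with $g^\top e\ne0$ and $g^\top e'\ne0$. For small $t_0\ne0$, the steps $Q=t_0xx^\top$ and $J=t_0e'e'^\top$ send $(0,e)$ to
$$\big(t_0(g^\top e)g,\ e+\beta e'\big),\qquad\beta=t_0^2(g^\top e)(g^\top e')\ne0.$$
A third small step, with $Q=-t_0\frac{g^\top e}{g^\top(e+\beta e')}xx^\top$, sends this vector to $(0,e+\beta e')$.

By conjugation, seven small steps therefore add $t(e+\beta e')(e+\beta e')^\top$ to the inverse covariance, for any small $t$. These matrices and the block diagonal ones span all symmetric matrices on $O$. Since $O$ has at most twenty coordinates, a bounded number of such additions suffices. Pad with zero controls. ∎

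### 3) Reaching a good state

Call the last four features *permanent*. The subscript $a$ denotes their $4q$ coordinates, and the subscript $r$ denotes the rest, including the robot. We use the coordinates
$$\Gamma=P_{aa},\qquad B=P_{ra}\Gamma^{-1},\qquad\Pi=P_{rr}-B\Gamma B^\top.$$
With $\Lambda=P^{-1}$, we have $\Pi=\Lambda_{rr}^{-1}$ and $B=-\Lambda_{rr}^{-1}\Lambda_{ra}$.

Let $b=(b_1,\dots,b_{4q})$ be a variable matrix with columns in $\mathbb R^m$. For an $\mathbb R^m$-valued function $\varphi(X,b)$, let $\nabla_\varphi$ be the vector field that fixes $b$ and moves $X$ with velocity $\varphi$ in the coordinates (7).

Let $\mathcal V$ be the smallest linear space of functions of $(X,b_1,\dots,b_{4q-2})$ that

- contains $b_1,\dots,b_{4q-2}$ and $G(X)x$ for all twists $x$, and
- contains $\nabla_\varphi\chi$ whenever it contains $\varphi$ and $\chi$.

Write $\mathcal V(X,b)\subset\mathbb R^m$ for the space of values at $(X,b)$. A state is *good* if $\dim\mathcal V(X,b)\ge K-4$ for some $b$ with $b_a$ invertible and $b_r=Bb_a$. Good states form an open set.

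The first phase of the schedule is as follows. For $j=1,\dots,K-4$ in turn, the robot observes feature $j$ and the permanent features for $n_0$ steps.

**Lemma 4.** For almost every prior mean and every block diagonal prior covariance, the first phase reaches a good state with arbitrarily small controls.

*Proof.* The atlas is feature-wise. By induction, the $r$-components of the functions in $\mathcal V$ therefore depend only on $(X_r,b_r)$. They are analytic in $X_r$ and polynomial in $b_r$. We first find one point at which they span $K-4$ dimensions.

Fix a pose $T_0$ and real numbers $\lambda_1,\dots,\lambda_{K-4}$. Choose $b_r$ as follows, noting that $6+q\le4q-2$.

- Columns $1,\dots,6$ have robot block $I_6$ and zero feature blocks.
- Columns $7,\dots,6+q$ have zero robot block, and block $\lambda_jI_q$ at feature $j$.

Consider the slice on which $T=T_0$ and $b_r$ has this value, while the features are free. The function
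$$\varphi_x=-Gx+\sum_{i\le6}(A(T_0)x)_i\,b_i$$
belongs to $\mathcal V$. On the slice, its robot block is zero and its $j$-th block is $W_jx$.

By (7), the fields $\nabla_{\varphi_x}$ and $\nabla_{b_{6+i}}$ are tangent to the slice. They move $f_j$ along $V_x$ and $\lambda_jE_i$ respectively, where the $E_i$ are the columns of $D_j(T_0,\cdot)^{-1}$. Apply these fields to $\varphi_x$ according to a word $\sigma$ with $k$ letters $E$. The result is an element of $\mathcal V$ whose $j$-th block on the slice is
$$\lambda_j^k\,(\sigma W_jx)(f_j).$$

For each $j\le K-4$, Lemma 2 gives a word $\sigma_j$ with exactly $j$ letters $E$, a twist $x_j$, an index $i_j$ and a point $f_j$ such that $(\sigma_jW_jx_j)_{i_j}(f_j)\ne0$. In the polynomial
$$\det\Big[\lambda_j^k\,(\sigma_kW_jx_k)_{i_j}(f_j)\Big]_{j,k=1}^{K-4},$$
the monomial $\prod_j\lambda_j^j$ arises only from the diagonal and has a nonzero coefficient. So the determinant is nonzero for some $\lambda$.

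We have found a minor of order $K-4$ that is not identically zero in $(X_r,b_r)$. For almost every prior mean, it is a nonzero polynomial in $b_r$. It remains to show that the first phase makes an open set of matrices $b_r$ available.

By Lemma 3, this phase can perturb all blocks $\Lambda_{ja}$, $1\le j\le K-4$, freely, while fixing $X$, $\Lambda_{rr}$ and $\Lambda_{0a}$. If $P_i$ is the prior covariance of a permanent feature $i$, then (7) gives
$$\Lambda_{0i}=A^{-\top}V(f_i)^\top P_i^{-1}D_i^{-1}.$$

One kernel $\ker V(f)$ has dimension at most three. By (5), intersecting with a suitable further kernel lowers any positive dimension. Four suitable features thus have trivial common kernel, and by analyticity so do almost all quadruples. For these, $\Lambda_{0a}$ has rank six.

It follows that the map
$$\big(b_a,(\Lambda_{ja})_j\big)\mapsto\big(\Lambda_{0a}b_a,(\Lambda_{ja}b_a)_j\big)$$
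is a submersion at $b_a=I$. Hence $b_r=-\Lambda_{rr}^{-1}\Lambda_{ra}b_a$ fills an open set, and the minor is nonzero somewhere in it. ∎

### 4) Dimension of an invariant manifold

The *basic fields* on $\mathcal Z$ are the derivatives of $\Phi_c$ at $c=0$, for steps that observe only the permanent features.

**Lemma 5.** Suppose an embedded submanifold $\mathcal O\subset\mathcal Z$ contains a good state, and all basic fields are tangent to it. Then $\dim\mathcal O\ge d_K+21$.

*Proof.* Tangency is preserved by brackets and by linear combinations with variable coefficients.

The steps in Lemma 3 are short flows of basic fields, so they preserve $\mathcal O$ locally. Therefore the field that adds any symmetric $J'$ to $\Lambda_{aa}$ is tangent. It adds $J'$ to $\Gamma^{-1}$ and fixes $X$, $B$ and $\Pi$. Thus all $\Gamma$-directions are tangent.

Put $g=Gx$ and $u=g_r-Bg_a$. The basic field for $Q=xx^\top$ is $\dot P=gg^\top$. After its $\Gamma$-component is removed, it reads
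$$\dot B=u\,g_a^\top\Gamma^{-1},\qquad\dot\Pi=uu^\top.\tag{9}$$
Its bracket with the field for $J'$ is, up to sign, $\dot B=u\,g_a^\top J'$. Hence $\dot B=uy^\top$ is tangent for every vector $y$ whenever $g_a\ne0$. By (G1), the twists with $g_a\ne0$ span $\mathbb R^6$, so linearity extends this to all $x$. Subtracting from (9) shows that the field
$$\Xi:\quad\dot\Pi=uu^\top$$
is tangent as well.

Now lift $\mathcal O$ to $\tilde{\mathcal O}=\mathcal O\times GL_{4q}$, with $b_a\in GL_{4q}$ and $b_r=Bb_a$. Use the ambient coordinates $(X,\Gamma,\Pi,b)$. A vector is tangent to $\tilde{\mathcal O}$ exactly when its projection is tangent to $\mathcal O$.

Let $Y_l(\varphi)$ be the field $\dot b_l=\varphi$. It projects to
$$\dot B=(\varphi_r-B\varphi_a)\,e_l^\top b_a^{-1}.$$
So all $Y_l(Gx)$ and $Y_l(b_k)$ are tangent. Each $b_l$ is a combination of the permanent columns of $P$. The basic fields for $s$ therefore show that $\nabla_{b_l}$ is tangent too.

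Let $\{l,l'\}=\{4q-1,4q\}$, and let $\varphi,\chi$ be independent of these two columns. Direct computation gives
$$[Y_l(\varphi),\nabla_{b_l}]=\nabla_\varphi-Y_l(\nabla_{b_l}\varphi),$$
$$\big[[Y_l(\varphi),\nabla_{b_l}],\,Y_{l'}(\chi)\big]=Y_{l'}(\nabla_\varphi\chi).$$
By induction, $Y_{4q-1}(\varphi)$ and $Y_{4q}(\varphi)$ are tangent for every $\varphi\in\mathcal V$.

At the good state, choose $x$ with $g_a\ne0$, and choose $b$ with $\dim\mathcal V(X,b)\ge K-4$. After a small change of $b_a$, we may also assume $\kappa=(b_a^{-1}g_a)_{4q}\ne0$. The vectors $y\in\mathcal V(X,b)$ with $y_a=0$ form a space of dimension at least $k=K-4-4q$.

Take such a vector $y=\varphi(X,b)$. Along the line $b_{4q}+ty$, the quantity $u=g_r-b_rb_a^{-1}g_a$ becomes $u-t\kappa y_r$. Since $\varphi$ depends on neither $b_{4q}$ nor $\Pi$, the value of $[Y_{4q}(\varphi),[Y_{4q}(\varphi),\Xi]]$ at our point is
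$$\dot\Pi=2\kappa^2y_ry_r^\top.$$
These vectors project to tangent vectors of $\mathcal O$ that span at least $k(k+1)/2=d_K+21$ dimensions. ∎

### 5) Rank at actual inputs

The second phase observes only the permanent features, for $\dim\mathcal Z=O(K^2)$ steps. Start it at a good state given by Lemma 4. Let $\mathcal N$ be a ball of controls about zero, so small that any $\dim\mathcal Z+1$ steps with controls in $\mathcal N$ are defined and remain among good states.

Let $\rho_i$ be the maximal rank of the $i$-step map $\mathcal N^i\to\mathcal Z$. Since $\Phi_0$ is the identity, these ranks are nondecreasing. Hence $\rho_{i+1}=\rho_i$ for some $i\le\dim\mathcal Z$.

Near a point of maximal rank, the image of the $i$-step map is an embedded submanifold of dimension $\rho_i$. Every basic field is tangent to it, since otherwise one more step at $c=0$ would increase the rank. Lemma 5 gives $\rho_i\ge d_K+21$.

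Thus the map from all controls of both phases to the resulting state has rank at least $d_K+21$ at points arbitrarily close to zero. Its domain contains the convex set $\{Q_n\succeq0,\ J_n\succeq0,\ s_n=0\}$. By analyticity, the rank bound holds on a dense open subset of the connected component containing this convex set. In particular, it holds at actual inputs in every neighborhood specified in the theorem.

### 6) From rank to memory

Append one last step that observes a single feature $j$. The whole schedule has width at most five. Indeed, let $Z$ consist of $j$ and the permanent features, and cut time before and after the visits to $S$ in the first phase.

Work near an input found in part 5. For the last step, fix the noise covariances, and write $\Omega$ for that of the measurement. For each $j$, fix $q$ measurement values whose innovations are small and linearly independent. The estimates before and after these $qK$ alternative last steps form a finite list of possible outputs.

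From this list we can recover $X$ and the increments $\psi_X(X^+)$, and hence the gain $\mathcal K_j$ of each last step. With $\bar H_j$ the full measurement Jacobian,
$$(P+GQG^\top)\bar H_j^\top=\mathcal K_j(I-\bar H_j\mathcal K_j)^{-1}\Omega.$$
This determines the $j$-th block column of $P$. Therefore all of $(X,P)$, except the 21 entries of the robot covariance block, is a smooth function of the list.

The map from the inputs of the two phases to the list consequently has rank at least $d_K$. So there is a $d_K$-dimensional cube of inputs on which it is injective with a Lipschitz inverse.

(i) The contents of the memory after the second phase determine the list, so they differ at different points of the cube. The program has countably many finite computation paths. The inputs that follow one path form a locally closed set, which is a countable union of closed sets. By Baire's theorem, one path is followed on an open subset of the cube. There the discrete data are constant, and the stored reals are a continuous injective function of the input. By invariance of domain, there are at least $d_K$ of them.

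(ii) For some $c_0>0$ independent of $\varepsilon$, the cube contains at least $c_0\varepsilon^{-d_K}$ points whose lists differ pairwise by more than $2\varepsilon$ in some entry. These inputs must lead to different memory contents. This requires $d_K\log_2(1/\varepsilon)-C$ bits. ∎
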